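\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bks}{\textsc{bks}}
\newcommand{\spq}{\textsc{spq}}
\newcommand{\E}{\mathrm{E}}

\title{Truthful Prioritization for Spectrum Sharing:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shnayder, Parkes, Kawadia and Hoon combine strict priority queueing with randomly
resampled bids. Their main theorem states that, for natural demand, it is a
dominant strategy to bid truthfully and neither pad nor hold back traffic. We
show that this is false when traffic policies are unrestricted. We then prove it
against every deviation that satisfies two conditions implicit in the original
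argument: resampling does not increase the buyer's expected fake traffic and, if
she overbids, a lower priority does not increase her expected genuine traffic.
Fake bytes are taken to be billed, but to create neither value nor demand. The
proof consists of a one-line induction, one expectation and the inequality of
arithmetic and geometric means, and uses no result from mechanism design. Neither
condition can be dropped.
\end{abstract}

\section{Introduction}

A router that sells spare bandwidth sees what each buyer consumes, but not what
she would have consumed at another priority. This makes the usual truthful
payments impossible to compute. Shnayder, Parkes, Kawadia and Hoon~\cite{SPKH}
address the problem by combining strict priority queueing (\spq{}) with the
scheme of Babaioff, Kleinberg and Slivkins~\cite{BKS} (\bks{}), which
occasionally lowers a bid at random and then pays a rebate. Their main result on
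buyers~\cite[Theorem~4.5]{SPKH} says that when demand is \emph{natural}, a buyer
can do no better than to bid her value and send her demand greedily. Three kinds
of deviation are at issue: a false bid, padding with fake traffic, and holding
traffic back.

The original proof derives monotonicity of the allocation from a separate
maximality lemma and then invokes the \bks{} theorem. That theorem rests in turn
on Myerson's characterization of truthful payments and on an unbiased estimator
for the payment integral. Padding and holding back each receive a further
argument.

We replace this chain by a direct calculation that handles the three deviations
together. Suppose there is no reserve price and bids are resampled with
probability $\mu$. For a buyer with value $v$ and bid $b$, the loss from being
resampled enters expected utility with weight $\mu v+(1-\mu)b$. Truthfulness
comes from the inequality
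\[
\mu v+(1-\mu)b\;\ge\; v^{\mu}b^{1-\mu},
\]
which is tight at $b=v$.

We do not prove the statement of~\cite{SPKH} for unrestricted traffic policies,
because it is false. A resampled buyer can earn money on every byte, so she may
profit by sending more when her priority is low. Two small examples, both with
demand models listed in~\cite{SPKH}, exhibit a profitable use of padding and an
unbounded profit from overbidding while holding back. The original proof passes
over these cases at two points. It asserts that padding adds no more traffic at
lower bids than at the submitted one. It also applies monotonicity in the bid to
a buyer who holds back, having established it only for a greedy buyer.

Theorem~\ref{thm:main} assumes weak forms of these two assertions and gives the
original conclusion for every natural demand model, reserve price and resampling
probability. The conditions hold for all bids with greedy use, for all ways of
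holding back without padding at a bid no greater than the value, and for all bids
with rate limits and padding fixed in advance, provided the padding is sent ahead
of genuine data. We do not consider the sell-side results of~\cite{SPKH}.

\subsection{Related work}

The model and mechanism are from~\cite{SPKH}, which has an earlier workshop
version~\cite{SHPK}. It contains the only previous argument for the theorem that
we know of. Our Lemma~\ref{lem:iso} is its isolation lemma, and our
Lemma~\ref{lem:mono} condenses its Lemmas~4.2 and~4.3. We prove both here, but
the ideas are theirs. Godfrey et al.~\cite{GSZS} use a similar separation of
flows to study incentives in congestion control.

Babaioff et al.~\cite{BKS} prove that resampling turns any monotone allocation
rule into a truthful-in-expectation mechanism, by way of the characterization of
Myerson~\cite{Myerson} and Archer and Tardos~\cite{AT}. Wilkens and
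Sivan~\cite{WS} characterize such single-call reductions and establish optimality
properties of \bks{}. In these works an agent chooses only a bid, so our examples
do not conflict with them. The last inequality in our proof is the familiar
comparison of areas from Myerson's lemma, taken in a different measure. We have
not seen the arithmetic--geometric mean argument elsewhere.

Shnayder et al.~\cite[Section~5]{SPKH} observe that a \emph{seller} can exploit
what the priority order reveals about resampling. Our second example turns this
observation to the advantage of a buyer.

\section{Model}

We describe the model of~\cite{SPKH} from the position of one buyer, making
explicit what a traffic policy may do.

\smallskip
{\bf Time and value:} The buyer is present in epochs $t=1,\ldots,T$. She is risk
neutral, and her utility is $v$ per genuine byte, less her payment.

\smallskip
{\bf Routing:} The link carries $c$ bytes per epoch. Under \spq{}, buyers are
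served in decreasing order of their perturbed bids, which are defined in
Section~\ref{sec:pay}. Ties follow a single random order, drawn independently in
advance. The buyer's \emph{capacity} $c_t$ is what those ahead of her leave
unused in epoch $t$.

\smallskip
{\bf Demand:} Having received $x$ genuine bytes so far, the buyer can use up to
$d(t,x)\ge0$ more in epoch $t$. The function $d$ may be random.

\begin{definition}
Demand is \emph{natural} if, for every realization $d$, epoch $t$ and $k\ge0$,
the map $x\mapsto x+\min(k,d(t,x))$ is weakly increasing.
\end{definition}

Any $d$ that is weakly increasing in $x$ is natural, including constant and
time-varying demand. So is buffered demand $d(t,x)=(G_t-x)^+$, where $G_t$ is the
data generated up to epoch $t$.

\smallskip
{\bf Policies:} In each epoch a \emph{policy} sends genuine bytes, up to the
current demand, and fake bytes, with at most $c_t$ bytes in all. Its choices may
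depend (measurably) on the buyer's own bid, demand and coins, and on
$c_1,\ldots,c_t$. Fake bytes are billed, but have no value and do not count
toward the argument $x$ of $d$.\footnote{The treatment of fake bytes in $d$ is not
spelled out in~\cite{SPKH}, whose proof takes padding to bring no additional
value. Our counterexamples do not depend on this convention.} The \emph{greedy}
policy sends $\min(c_t,d(t,x))$ genuine bytes and no fake ones. A \emph{strategy}
is a bid together with a policy. The other buyers use arbitrary strategies of
this form, and their demand need not be natural.

\section{Prioritization and Payments}
\label{sec:pay}

Fix a reserve price $r\ge0$ and a resampling probability $\mu\in(0,1)$. We assume
$v\ge r$, so that the truthful bid is allowed.

\begin{definition}[\bks{}, in the form used in~\cite{SPKH}]
Each buyer is treated independently as follows. She bids $b\ge r$. With
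probability $1-\mu$ her perturbed bid is $\tilde b=b$. Otherwise she is
\emph{resampled}, and $\tilde b$ equals
\[
W_b=r+(b-r)\,\gamma^{1/(1-\mu)},\qquad \gamma \text{ uniform on } [0,1].
\]
She is charged $b$ for each byte, and if resampled is refunded $(b-r)/\mu$ for
each byte.
\end{definition}

\section{Buyer incentives}

We need two facts about traffic before turning to payments.

\begin{lemma}[isolation]
\label{lem:iso}
Fix the other buyers' strategies and all randomness except the buyer's own
perturbation. Then each $c_t$ is a weakly increasing function of $\tilde b$, and
this function does not depend on her strategy.
\end{lemma}
\begin{proof}
Let $s_{j,t}$ be the traffic of buyer $j$ in epoch $t$ when our buyer is absent.
Each buyer's traffic is determined by the traffic of those ahead of her. By
induction down the priority order, inserting our buyer therefore changes nothing
for those ahead of her. So $c_t=c-\sum_{j\text{ ahead}}s_{j,t}$, and raising
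$\tilde b$ only removes terms from the sum.
\end{proof}

\begin{lemma}[monotonicity]
\label{lem:mono}
Let $d$ be natural and let $c'_t\le c_t$ for all $t$. Let $x_t$ be the cumulative
traffic of the greedy policy with capacities $(c_t)$, and $y_t$ the cumulative
genuine traffic of any policy with capacities $(c'_t)$. Then $y_t\le x_t$ for all
$t$.
\end{lemma}
\begin{proof}
We have $y_0=x_0=0$, and if $y_{t-1}\le x_{t-1}$ then
\[
y_t\le y_{t-1}+\min(c_t,d(t,y_{t-1}))\le x_{t-1}+\min(c_t,d(t,x_{t-1}))=x_t.
\qedhere
\]
\end{proof}

Now fix the other buyers' strategies, and a strategy with bid $b$ for our buyer.
Let $y(w)$ and $f(w)$ be her expected total genuine and fake traffic when her
perturbed bid is $w\in[r,b]$. For $w\ge r$, let $x(w)$ be the expected total
traffic of the greedy policy at perturbed bid $w$. Demand may be deterministic,
so what follows also applies to each fixed realization of it. The two lemmas give
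\begin{equation}
\label{eq:mono}
x \text{ is weakly increasing},\qquad y\le x .
\end{equation}

\begin{theorem}
\label{thm:main}
Consider \bks{} with \spq{} routing, a buyer with natural demand and value
$v\ge r$, and any strategies for the other buyers. Bidding $v$ and following the
greedy policy gives at least the expected utility of any strategy that satisfies
both of the following:
\begin{itemize}
\item[\rm(P)] $\E f(W_b)\le f(b)$;
\item[\rm(H)] either $b\le v$, or $y(w)\le y(b)$ for all $w\in[r,b]$.
\end{itemize}
\end{theorem}

\begin{proof}
Subtract $r$ from $v$, $b$ and all perturbed bids. A genuine byte is then worth
$v-b$ net of its charge, a fake byte is worth $-b-r$, and resampling adds $b/\mu$
to each. With $m=\mu v+(1-\mu)b$, the expected utility is
\begin{equation}
\label{eq:U}
U=(v-m)\,y(b)+m\,\E y(W_b)
-(1-\mu)\,b\,\bigl[f(b)-\E f(W_b)\bigr]-r\,\E f(\tilde b).
\end{equation}
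Let $\nu$ be the measure on $[0,\infty)$ with $\nu([0,w])=w^{1-\mu}$. Since
$W_b=b\gamma^{1/(1-\mu)}$, we have $b^{1-\mu}\,\E g(W_b)=\int_0^b g\,d\nu$ for
every bounded measurable $g$. The truthful greedy strategy has $m=v$, $y=x$ and
$f=0$, so its utility is
\[
U^*=v\,\E x(W_v)=v^\mu\int_0^v x\,d\nu .
\]

For an upper bound on $U$, discard the two terms of~\eqref{eq:U} involving $f$,
as (P) permits. If $b\le v$ then $v-m\ge0$, and replacing $y$ by $x$ can only
increase what remains. By~\eqref{eq:mono} and (H), we may therefore assume in all
cases that $y\le h:=y(b)$ on $[0,b]$. Then
\begin{align*}
U&\le vh-m\,\E\bigl[h-y(W_b)\bigr]\\
 &\le vh-v^\mu\int_0^b (h-y)\,d\nu\\
 &\le vh-v^\mu\int_0^v (h-x)\,d\nu\;=\;U^*.
\end{align*}
The second inequality is $m\ge v^\mu b^{1-\mu}$, the weighted
arithmetic--geometric mean inequality. The third holds pointwise. On
$[0,\min(b,v)]$ we have $h-y\ge h-x$, on $(v,b]$ we have $h-y\ge0$, and on
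$(b,v]$ we have $h-x\le x(b)-x\le0$.
\end{proof}

The proof uses nothing about routing beyond~\eqref{eq:mono}. Taking $y=x$ and
$f=0$, it also proves the \bks{} truthfulness theorem in the form quoted
in~\cite[Theorem~3.1]{SPKH}.

\subsection{Deviations that the theorem covers}

Conditions (P) and (H) involve the other buyers. For many deviations they hold
whatever those buyers do. Say that a buyer \emph{follows a schedule} if she
chooses in advance amounts of padding $p_t\ge0$ and a natural function $d'\le d$,
then offers $p_t$ fake bytes in epoch $t$ and serves $d'$ greedily. The choice may
depend on her bid, demand and coins. Examples are the rate limits
$d'(t,x)=\min(a_t,d(t,x))$, and the delayed release $d'(t,x)=(G_{t-\tau}-x)^+$ of
buffered data.

\begin{corollary}
\label{cor:dom}
In the setting of Theorem~\ref{thm:main}, whatever the other buyers do, the
truthful greedy strategy is at least as good in expectation as each of the
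following:
\begin{itemize}
\item[\rm(a)] a bid $b\le v$ with any policy that does not pad;
\item[\rm(b)] any bid with any schedule, when fake bytes are served before genuine
ones;
\item[\rm(c)] any bid with any schedule in which $d'$ is weakly decreasing in $x$,
when fake bytes are served after genuine ones.
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) is immediate. For the others, fix the randomness as in
Lemma~\ref{lem:iso}. It suffices to show that the genuine and fake totals both
weakly increase with $\tilde b$. In (b), the fake traffic in epoch $t$ is
$\min(p_t,c_t)$, and Lemma~\ref{lem:mono} applies to $d'$ with capacities
$(c_t-p_t)^+$. In (c), Lemma~\ref{lem:mono} shows that each genuine total $y_t$
weakly increases with $\tilde b$. Hence so does the fake traffic in epoch $t$,
which is $\min\bigl(p_t,(c_t-d'(t,y_{t-1}))^+\bigr)$.
\end{proof}

Part (b) with $p_t=0$ and $d'=d$ covers every false bid by a greedy buyer. For
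constant, time-varying and buffered demand, rate limits and scheduled padding are
unprofitable in either order of service.

\subsection{Neither condition can be dropped}

In both examples $c=1$, $r=0$, and $\mu\in(0,1)$ is arbitrary. Our buyer has value
$2$. Her only rival has value $1$, demands one byte in epoch~1 and nothing later,
and is truthful and greedy. The rival's perturbed bid is at most $1$, and equals
$1$ with probability $1-\mu$.

\smallskip
{\bf Example 1 (padding).} Let $T=2$ and $d(1,x)=1$. Let $d(2,x)$ be $1$ if
$x>1/2$, and $0$ otherwise. This is natural, and is an instance of the impatient
buyer of~\cite{SPKH}. She bids $2$ and is greedy, except that in epoch~2 she fills
any unused capacity with fake traffic.

When she ranks ahead of the rival, she has no unused capacity and nothing changes.
When she ranks behind, she must have been resampled. She receives nothing in
epoch~1 and has no demand in epoch~2, so the greedy policy gives utility $0$. The
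deviation sends one fake byte and earns $2/\mu-2>0$. She ranks behind with
probability at least $\mu(1-\mu)2^{\mu-1}$, so the deviation is strictly
profitable. It satisfies (H) but not (P).

\smallskip
In the notation of~\cite{SPKH}, this example violates the inequality
$x_i'(b_i)-x_i(b_i)\ge x_i'(w)-x_i(w)$ used in the proof of Theorem~4.5. A lower
priority can leave \emph{more} room for padding, because it can reduce later
demand. More generally, suppose that $r=0$, $b=v>0$, and padding leaves the
genuine traffic at its greedy level. Then~\eqref{eq:U} gives
$U-U^*=(1-\mu)v\,[\E f(W_v)-f(v)]$, so for such deviations (P) is necessary as
well as sufficient.

\smallskip
{\bf Example 2 (holding back).} Let $T=3$, with constant demand $d=1$. The buyer
bids $b>2$ and tries to send in epoch~1. If she is served, she stops. Otherwise
she sends in epochs~2 and~3.

She receives one byte when ahead of the rival and two when behind. Thus $y(b)=1$
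and
\[
\E y(W_b)-y(b)\;\ge\;(1-\mu)\Pr(W_b<1)\;=\;(1-\mu)\,b^{\mu-1}.
\]
Since $f=0$ and $m\ge(1-\mu)b$, equation~\eqref{eq:U} gives
$U\ge(1-\mu)^2b^{\mu}$. This is unbounded in $b$, whereas $U^*=2\,\E x(W_2)\le6$.
The deviation satisfies (P) but not (H).

\smallskip
Each example shows that, with unrestricted policies, truthful greedy play need not
even be a Nash equilibrium.

\section{Conclusion}

The buyer guarantee for \spq{} with \bks{} payments reduces to one induction and
the arithmetic--geometric mean inequality. It holds for all natural demand
against deviations that satisfy (P) and (H), and it can fail when either condition
is removed. In both failures the buyer arranges to send more when her priority is
low and the rebate is due. We leave open whether a mechanism that observes only
realized traffic can prioritize nearly as well while resisting every traffic
policy.

\end{document}
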